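\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\err}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Label Complexity of Generative Semi-Supervised\\ Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many tokens must be labeled to train a sequence tagger, and which ones? We determine the worst-case answer for hidden Markov models, with no rank, mixing or identifiability assumption. For $d$ parameters, length $m$ and excess error $\epsilon$, labeling complete sequences costs about $md/\epsilon^2$ labels. Labeling one random token per sequence costs $d/\epsilon^2$ in principle, but $md/\epsilon^2$ again in polynomial time. A mixture of the two policies costs $d/\epsilon^2+md/\epsilon$ in polynomial time, and no efficient learner does substantially better, even with active learning and unlabeled data. The computational lower bounds assume that noisy parities are hard to learn. The upper bound comes from a general result. In any model built from multinomial draws with a tractable E-step, $n$ complete and $N$ partial observations suffice to learn the law of a partial observation in polynomial time, with total variation error $O(\sqrt{d/N})+\tilde O(d/n)$ uniformly over all parameters.
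\end{abstract}

\section{Introduction}
A budget for annotating sequences can be spent on a few complete sequences or spread thinly over many. Dillon, Balasubramanian and Lebanon \cite{DBL} formalized this choice as a labeling policy and asked how much data to label, and how. They answered with the asymptotic variance of the semi-supervised maximum likelihood estimator (MLE).

That answer needs an identifiable model, a nonsingular information matrix, and a sample that is large relative to the particular model. It also needs the global maximum of a nonconcave likelihood. These requirements are hardest to meet when labels are sparse, which is where the promised savings are largest. We remove all of them, and find that accounting for computation changes which policy is best. We address the following questions.

\medskip
\noindent\emph{Q1: Accuracy (unlimited computation).} What error can a given number of labels buy in principle?

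\noindent\emph{Q2: Accuracy (mixed labels).} How many complete examples does an efficient algorithm need in order to make full use of partially labeled ones?

\noindent\emph{Q3: Accuracy (isolated labels).} Can every hidden Markov model (HMM) be learned efficiently from one label per sequence?

\noindent\emph{Q4: Computational limits.} Could a better algorithm, more unlabeled data or an active policy improve on these answers?

\noindent\emph{Q5: Tradeoff.} Which policy reaches a target accuracy at the lowest cost?

\noindent\emph{Q6: Practical algorithms.} Is there a version of EM for sparse labels that cannot get stuck?
\medskip

The main result is the following table, stated formally as Theorem~\ref{thm:main}. It gives the minimax excess tagging error with $B$ labeled tokens, for HMMs with $d$ parameters and sequences of length $m$.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|cc}
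Labeling policy & Unlimited computation & Polynomial time\\ \hline
Complete sequences & $\sqrt{md/B}$ & $\sqrt{md/B}$\\
Isolated labels (one per sequence) & $\sqrt{d/B}$ & $\sqrt{md/B}$\\
Arbitrary, including active & $\sqrt{d/B}$ & $\sqrt{d/B}+md/B$
\end{tabular}
\end{center}
For an efficient learner, complete and isolated labeling are equally good. The last entry is attained by a fixed mixture of the two, which beats both by a factor of about $\min(m,1/\epsilon)$ in cost at error $\epsilon$. Once $B$ exceeds $m^2d$ times a polylogarithm, this mixture is within an absolute constant of the best possible error.

The two kinds of labels do different jobs. Complete sequences locate the model to within distance $\Delta\approx\sqrt{md/B}$. Near that estimate the model is linear up to an error of order $\Delta^2$, and isolated labels can fit a linear model efficiently. The main work is to make this hold uniformly, although some probabilities may be zero and the information matrix may be singular. The argument (Proposition~\ref{prop:mixed}) is not specific to chains or to single labels.

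\section{Related Work}
The relative value of labeled and unlabeled data in generative models was studied by Castelli and Cover \cite{CC}, and the likelihood approach was popularized by Nigam et al.\ \cite{Nigam}. \c{T}ifrea et al.\ \cite{Tifrea} give minimax rates for two Gaussians, where combining the two kinds of data does not improve the rate. For structured outputs, the closest work besides \cite{DBL} is by Ning et al.\ \cite{Ning}. They compare complete and partial annotation at a fixed budget, and find experimentally that adding partial annotations to a small complete set can be the better choice. Their explanation concerns the information in an annotation and does not give risk bounds.

Efficient algorithms for incomplete data usually assume that the observations determine the hidden quantities in a stable way. Examples are rank conditions for HMMs \cite{MR,HKZ}, supervision that gives unbiased estimates of the sufficient statistics \cite{Raghunathan}, and information-preserving coarse labels \cite{Fotakis}. Kakade et al.\ \cite{KKMZ} use conditional queries instead. Some assumption or extra access is needed, since automata and HMMs can encode noisy parities \cite{Kearns,MR}. Our lower bounds use that encoding, but must also hide the parity from a learner who can request hidden states.

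Several of our tools are borrowed. The estimator of Section~\ref{sec:mixed} is a relative of Le Cam's one-step estimator \cite[Section 5.7]{vdV}, whose usual analysis needs nonsingular information. It uses a control variate, as in multilevel Monte Carlo \cite{Giles}, and a variant of the Lewis weight iteration of Cohen and Peng \cite{CP}. Section~\ref{sec:isolated} uses universal portfolios \cite{Cover,KV,HAK}, together with the idea of training each local predictor on the learner's own messages \cite{Ross}. The last proof follows the geometric view of EM in \cite{CT}.

To our knowledge, Propositions~\ref{prop:mixed}--\ref{prop:em} and the resulting tradeoff are new. Propositions~\ref{prop:base} and~\ref{prop:info} are applications of standard methods.

\section{Models and Labeling Policies}
\begin{defn}
A \emph{multinomial model} has $d$ entries, partitioned into rows. Row $r$ has $d_r$ entries, and a parameter $\theta\in\Theta$ is a probability vector on each row. An example $\omega$ is a sequence of between $1$ and $M$ entries drawn according to $\theta$. The earlier draws determine, by a known rule, which row is used next and when to stop. Thus
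\[
p_\theta(\omega)=\prod_a\theta_a^{c_a(\omega)},
\]
where $c(\omega)\in\R^d$ counts the entries used. A \emph{partial observation} $Z$ is drawn from $\omega$ through a known channel with finite range, and has law $q_\theta$. The model is \emph{tractable} if, in time polynomial in $d$ and $M$, one can simulate $\omega$ and the channel, and can evaluate $\sum_\omega\Pr(z\mid\omega)\prod_aw_a^{c_a(\omega)}$ and its gradient at any positive weights $w$.
\end{defn}
The last operation is the E-step of EM. Naive Bayes, hidden Markov trees and Bayesian networks of bounded treewidth are tractable when $Z$ reveals any subset of the variables. Real arithmetic is carried out to polynomially many bits, and we ignore rounding.

An HMM for $(X_t,Y_t)_{t\le m}$ is a multinomial model with $M=2m$. It has one initial row, and a transition row and an emission row for each state. Its known \emph{topology} lists the $d$ entries that may be nonzero. Let $T$ be uniform on $\{1,\dots,m\}$. For HMMs we always take $Z=(X,T,Y_T)$, which is tractable by the forward-backward algorithm.

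The true parameter is $\theta^0$, with laws $p_0,q_0$ and expectation $\E_0$. The excess error of a tagger $f$ is
\[
\err(f)=\Pr\big(f(X,T)\ne Y_T\big)-\min_{f'}\Pr\big(f'(X,T)\ne Y_T\big).
\]
If $f(x,t)$ maximizes a function $\hat q(x,t,\cdot)$, then comparing it with the best label at each $(x,t)$ gives
\begin{equation}\label{eq:plugin}
\err(f)\le\|\hat q-q_0\|_1 .
\end{equation}

\begin{defn}
A learner draws as many unlabeled sequences as its running time allows and requests at most $B$ of their labels $Y_t$, possibly adaptively. Its policy is \emph{complete} if every sequence is labeled entirely or not at all. It is \emph{isolated} if each sequence receives at most one label and the requests are chosen independently of the data. The learner is \emph{efficient} if training and tagging take time polynomial in $m,d,B$. Its \emph{worst-case error} is the supremum of $\E\,\err$ over topologies with at most $d$ entries and over $\theta^0$.
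\end{defn}

We write $D$ for KL divergence and $\h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, so that $\|p-p'\|_1\le2\h(p,p')$. We write $\|x\|_A^2=x^\top Ax$. A row subscript denotes a sum over that row, as in $c_r=\sum_{a\in r}c_a$. The letter $C$ denotes an absolute constant that may change from line to line.

\section{A1: Accuracy (Unlimited Computation)}
We start with a standard bound for likelihood estimators; see \cite{Zhang}.
\begin{lem}\label{lem:finite}
Let $\hat p$ be chosen from a finite family $\mathcal F$ using $n$ independent samples from $p_0$. If its likelihood is always at least $e^{-t}$ times that of $p_0$, then $\E\h^2(p_0,\hat p)\le(2\log|\mathcal F|+t)/n$.
\end{lem}
\begin{proof}
Let $A(p)=\sum\sqrt{pp_0}=1-\h^2(p_0,p)/2$. Members with $A(p)=0$ are almost surely not chosen. For each other member, $A(p)^{-n}\prod_i\sqrt{p(\omega_i)/p_0(\omega_i)}$ has mean one. At $\hat p$ this variable therefore has mean at most $|\mathcal F|$, and it is at least $\exp(n\h^2(p_0,\hat p)/2-t/2)$. Apply Jensen's inequality.
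\end{proof}

Given $n$ complete examples in which entry $a\in r$ is used $n_a$ times in total, the add-one estimator is
\begin{equation}\label{eq:laplace}
\theta_a=\frac{n_a+1}{n_r+d_r}.
\end{equation}

\begin{prop}\label{prop:base}
In any multinomial model, \eqref{eq:laplace} satisfies $\E\h^2(p_0,p_\theta)\le(2d\log(nM+1)+d)/n$. From $N$ partial observations, the MLE $\hat\theta$ over a suitable finite grid satisfies $\E\h^2(q_0,q_{\hat\theta})\le(2d\log(MNd+1)+1)/N$.
\end{prop}
\begin{proof}
The estimator \eqref{eq:laplace} takes at most $(nM+1)^d$ values. Its likelihood is at least the maximum likelihood times $\prod_{r:n_r>0}(1+d_r/n_r)^{-n_r}\ge e^{-d}$.

For the grid, take all vectors \eqref{eq:laplace} with integers $0\le n_a\le J=MNd$. The choice $n_a=\lfloor J\theta^0_a\rfloor$ gives $\theta_a\ge\theta^0_a/(1+d/J)$, hence $q_\theta\ge e^{-1/N}q_0$. Lemma~\ref{lem:finite} gives both claims.
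\end{proof}

\begin{prop}\label{prop:info}
Let $d\ge6$. Every learner has worst-case error at least $C^{-1}\min(1,\sqrt{d/B})$. With a complete policy it is at least $C^{-1}\min(1,\sqrt{md/B})$.
\end{prop}
\begin{proof}
We use Assouad's method. Let $k=\lfloor d/6\rfloor$ and let $\sigma$ be uniform on $\{\pm1\}^k$. The initial state is $(j,y)\in\{1,\dots,k\}\times\{\pm1\}$ with probability $(1+\epsilon\sigma_jy)/2k$. It never changes and always emits $j$.

Suppose at most $\nu$ sequences receive labels, and set $\epsilon^2=\min(1/4,k/6\nu)$. Unlabeled data do not depend on $\sigma$, and each labeled sequence gives one coin flip. Let $P_\sigma$ be the law of the learner's observations, and let $\sigma^{(j)}$ be $\sigma$ with coordinate $j$ flipped. The chain rule gives $\sum_jD(P_\sigma\|P_{\sigma^{(j)}})\le3\epsilon^2\nu$. By Pinsker's inequality, the average total variation distance between these pairs is at most $1/2$. So the tagger misses the more likely state with probability at least $1/4$, and each miss costs at least $\epsilon$. Take $\nu=B$ or $\nu=B/m$.
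\end{proof}

Thus isolated labels save a factor of $m$ in principle. The grid search, however, takes exponential time.

\section{A2: Accuracy (Mixed Labels)}\label{sec:mixed}
This section shows that complete examples need only pay for the \emph{square} of their usual error.

\begin{prop}\label{prop:mixed}
Consider a tractable multinomial model with $2n$ complete examples and $N$ partial observations, all independent. Let $P=3MdnN$ and $\Lambda=\log P$. In time polynomial in $P$ one can construct, and evaluate at any point, a function $\hat q$ such that for every $\theta^0\in\Theta$,
\[
\E\|\hat q-q_0\|_1\le C\left(\sqrt{\frac dN}+\frac{d\Lambda^3}{n}\right).
\]
\end{prop}

\subsection{The Estimator}
Let $\theta$ be the estimate \eqref{eq:laplace} from the first $n$ complete examples, which we call the pilot. For $a\in r$ and a large absolute constant $K$, put
\[
\rho_r=\frac{d_r}{n_r+1},\qquad
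\kappa_a=K\Lambda^3\Big(\frac1{n_a+1}+\rho_r+\rho_r^2\Big),\qquad
V(\omega)=\sum_ac_a(\omega)\kappa_a,\qquad v=1-e^{-V}.
\]
The \emph{novelty} $v$ is small on examples that use only well estimated entries. Define
\[
\delta=\E_\theta v,\qquad \bar v(z)=\E_\theta[v\mid Z=z],\qquad s(z)=\E_\theta[e^{-V}c\mid Z=z]\in\R^d .
\]
Both $\bar v(z)$ and $s(z)$ come from E-steps at the weights $\theta_a$ and $\theta_ae^{-\kappa_a}$. Lemma~\ref{lem:weights} below supplies a weight function $\tau(z)\ge1$. With $\gamma=P^{-5}$, set
\[
\phi=s/\tau,\qquad \Sigma=\gamma I+\E_\theta[ss^\top/\tau].
\]
Let $Z_1,\dots,Z_N$ be the partial observations. Pass the other $n$ complete examples $\omega'_i$ through the channel to obtain $Z'_i$. Compute
\begin{equation}\label{eq:ghat}
\hat g=\frac1N\sum_{i=1}^N\phi(Z_i)-\frac1n\sum_{i=1}^nv(\omega_i')\phi(Z_i')-\E_\theta[e^{-V}\phi],
\qquad \hat u=\Sigma^{-1}\hat g .
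\end{equation}
The output is $\hat q=q_\theta\cdot(1+\hat u^\top s)$, clipped to the interval $[0,2q_\theta]$.

This is a weighted least squares fit of $q_0/q_\theta-1$. The linear approximation fails on novel examples, and novelty cannot be seen from $Z$. The middle term of \eqref{eq:ghat} removes the contribution of those examples using complete data, where novelty is visible. It has small variance because novel examples are rare and $\tau$ limits the influence of each one.

\subsection{Three Lemmas}
Write $u_a=\theta^0_a/\theta_a-1$ and $\delta_0=\E_0v$. Both depend on the pilot.

\begin{lem}\label{lem:pilot}
Over the pilot sample, $\E\delta+\E\delta_0\le Cd\Lambda^3/n$. With probability at least $1-1/P$,
\begin{equation}\label{eq:envelope}
u_a^2+\sum_{a'\in r}\theta_{a'}u_{a'}^2\le\frac{\kappa_a}{32\Lambda}\qquad\text{for every row $r$ and every $a\in r$.}
\end{equation}
\end{lem}
\begin{proof}
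We have $v\le\min(1,V)$. The function $\min(1,\cdot)$ is subadditive, $\min(1,x/y)\le2x/(x+y)$, and $\min(1,c_r(\rho_r+\rho_r^2))\le2\min(1,c_r\rho_r)$ because $c_r$ is an integer. Hence
\[
v\le K\Lambda^3\Big(\sum_a\frac{2c_a}{c_a+n_a+1}+\sum_r\frac{4d_rc_r}{c_r+n_r+1}\Big).
\]
A fresh example from $p_0$ is exchangeable with the $n$ pilot examples. So $c_a/(c_a+n_a+1)$ and $c_r/(c_r+n_r+1)$ have means at most $1/(n+1)$, and $\E\delta_0\le6Kd\Lambda^3/n$. Since $p_\theta\le2p_0+2(\sqrt{p_\theta}-\sqrt{p_0})^2$, we have $\delta\le2\delta_0+2\h^2(p_0,p_\theta)$. Proposition~\ref{prop:base} now bounds $\E\delta$.

For \eqref{eq:envelope}, draw in advance $nM$ independent entries from each row under $\theta^0$, and let the pilot examples consume them in order. Let $S$ count entry $a$ among the first $j$ draws of its row, and let $\mu=j\theta_a^0$. By Bernstein's inequality and a union bound over $(a,j)$, with probability at least $1-1/P$ all these counts satisfy $|S-\mu|\le\sqrt{6\mu\Lambda}+3\Lambda$. This implies $\mu\le2S+12\Lambda$. Taking $j=n_r$ gives
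\[
|n_r\theta^0_a-n_a|\le C\Lambda\sqrt{n_a+1},\qquad (n_r+1)\theta^0_a\le C\Lambda(n_a+1).
\]
Since $u_a=(n_r\theta_a^0-n_a-1+d_r\theta^0_a)/(n_a+1)$, we obtain $u_a^2\le C\Lambda^2(1/(n_a+1)+\rho_r^2)$. Finally, $\sum_{a\in r}\theta_a/(n_a+1)=d_r/(n_r+d_r)\le\rho_r$. The constants in this paragraph do not depend on $K$, so \eqref{eq:envelope} holds when $K$ is large enough.
\end{proof}

Let $L=p_0/p_\theta=\prod_a(1+u_a)^{c_a}$ and $U=u^\top c$. The next lemma bounds the damped linearization error
\[
R=e^{-V}(L-1-U)
\]
by the novelty.

\begin{lem}\label{lem:remainder}
If \eqref{eq:envelope} holds, then $|R|\le Cv+R'$ for some $R'\ge0$ with $\E_\theta R'\le CP^{-3}$.
\end{lem}
\begin{proof}
Under $p_\theta$, the variable $U$ is a sum of martingale differences, one per draw, since $\sum_{a\in r}\theta_au_a=0$. As in Delyon \cite{Delyon}, we use an inequality of the form $e^{x-x^2/2}\le1+x+x^2/2$, valid for all real $x$. It gives
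\[
\sum_{a\in r}\theta_a e^{\lambda u_a-\lambda^2u_a^2/2}\le\exp\Big(\frac{\lambda^2}2\sum_{a\in r}\theta_au_a^2\Big).
\]
Applying this to successive draws and using \eqref{eq:envelope},
\begin{equation}\label{eq:mgf}
\E_\theta\exp\big(\lambda U-\lambda^2V/(64\Lambda)\big)\le1\qquad(\lambda\in\R).
\end{equation}
Optimizing over $\lambda$ gives $p_\theta(|U|>\sqrt{w/2},\,V\le w)\le2P^{-8}$ for each $w>0$. Since $1/P\le V\le CP^5$, a union bound over $O(\Lambda)$ dyadic values of $w$ gives
\begin{equation}\label{eq:tail}
p_\theta(|U|>\sqrt V)\le CP^{-6}.
\end{equation}

Next we claim that, for every example,
\begin{equation}\label{eq:taylor}
|L-1-U|\le8(V+U^2)e^{|U|}.
\end{equation}
The upper bound on $L-1-U$ follows from $L\le e^U$. For the lower bound, note that $\sum_ac_au_a^2\le V$. If $V\le1/4$, every entry used has $|u_a|\le1/2$, so $L\ge e^{U-V}\ge1+U-V$. If $V>1/4$, then $L-1-U\ge-2-U^2\ge-8V-U^2$. This proves the claim.

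Where $|U|\le\sqrt V$, \eqref{eq:taylor} gives $|R|\le16Ve^{\sqrt V-V}\le Cv$. Everywhere it gives $R^2\le Ce^{4|U|-V}$, so $\E_\theta R^2\le C$ by \eqref{eq:mgf} with $\lambda=\pm4$. Take $R'=|R|\,1\{|U|>\sqrt V\}$ and apply Cauchy--Schwarz with \eqref{eq:tail}.
\end{proof}

\begin{lem}\label{lem:weights}
One can choose $\tau$ so that
\begin{equation}\label{eq:weights}
\tau\ge1+\bar v/\delta,\qquad \E_\theta\tau\le C,\qquad \|\phi(z)\|^2_{\Sigma^{-1}}\le Cd\quad\text{for all $z$.}
\end{equation}
\end{lem}
\begin{proof}
Take any $\tilde\delta\in[\delta/2,\delta]$. For a positive definite matrix $G$, let
\[
\tau_G=\max\Big(1+\bar v/\tilde\delta,\ \sqrt{s^\top G^{-1}s/d}\Big),\qquad F(G)=\gamma I+\E_\theta[ss^\top/\tau_G].
\]
Let $\dist(G,G')$ be the least $t$ with $e^{-t}G'\preceq G\preceq e^tG'$. If $\dist(G,G')=t$, then $\tau_G$ and $\tau_{G'}$ agree within a factor $e^{t/2}$, so $\dist(F(G),F(G'))\le t/2$.

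Start from $G_0=I$, and let $G_{i+1}$ be any matrix within distance $1$ of $F(G_i)$. By the triangle inequality, $\Delta_i=\dist(G_i,F(G_i))$ satisfies $\Delta_{i+1}\le1+(\Delta_i+1)/2$. Also $\Delta_0\le C\Lambda$, since $\|s\|\le M$. After $O(1+\log\Lambda)$ steps we reach $G$ with $\dist(G,F(G))\le4$.

Set $\tau=\tau_G$, so that $\Sigma=F(G)$. Then $\|\phi\|_{\Sigma^{-1}}^2\le e^4s^\top G^{-1}s/\tau^2\le e^4d$. Moreover $\tau\le1+\bar v/\tilde\delta+s^\top G^{-1}s/(d\tau)$, so $\E_\theta\tau\le3+\tr(G^{-1}\Sigma)/d\le3+e^4$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mixed}}
Clipping ensures $\|\hat q-q_0\|_1\le3$, so events of probability $O(1/P)$ can be ignored. Condition on a pilot satisfying \eqref{eq:envelope} and on weights satisfying \eqref{eq:weights}.

\emph{Approximation.} By the definition of $R$,
\[
L=1+e^{-V}U+(R-v+vL).
\]
Since $q_0/q_\theta=\E_\theta[L\mid Z]$, Lemma~\ref{lem:remainder} gives
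\begin{equation}\label{eq:approx}
\|q_0-q_\theta(1+u^\top s)\|_1\le\E_\theta|R|+\delta+\delta_0\le C(\delta+\delta_0+1/P).
\end{equation}

\emph{Bias.} From \eqref{eq:ghat},
\[
\E\hat g=\E_0[e^{-V}\phi]-\E_\theta[e^{-V}\phi]=\E_\theta[(e^{-V}U+R)\phi]=(\Sigma-\gamma I)u+\E_\theta[R\phi].
\]
We have $|u_a|\le1/\theta_a\le P$, so $\|\gamma u\|_{\Sigma^{-1}}\le\sqrt\gamma\|u\|\le1/P$. For any $x$ with $\|x\|_\Sigma\le1$, Lemma~\ref{lem:remainder} and \eqref{eq:weights} give
\begin{align*}
|x^\top\E_\theta[R\phi]|&\le C\,\E_\theta\frac{\bar v\,|x^\top s|}{\tau}+C\sqrt d\,P^{-3}\\
&\le C\Big(\E_\theta\frac{\bar v^2}{\tau}\Big)^{1/2}\Big(\E_\theta\frac{(x^\top s)^2}{\tau}\Big)^{1/2}+\frac CP\ \le\ C\delta+\frac CP .
\end{align*}
The last step uses $\bar v^2/\tau\le\delta\bar v$ and $\E_\theta\bar v=\delta$. Therefore $\|\E\hat g-\Sigma u\|_{\Sigma^{-1}}\le C(\delta+1/P)$.

\emph{Variance.} The two averages in \eqref{eq:ghat} are independent, and $v^2\le v$. By \eqref{eq:weights},
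\[
\E\|\hat g-\E\hat g\|^2_{\Sigma^{-1}}\le Cd\Big(\frac1N+\frac{\delta_0}n\Big).
\]

\emph{Combining the terms.} By Cauchy--Schwarz,
\[
\|q_\theta\,(\hat u-u)^\top s\|_1\le(\E_\theta\tau)^{1/2}\|\hat u-u\|_\Sigma\le C\|\hat g-\Sigma u\|_{\Sigma^{-1}}.
\]
Clipping adds at most $\sum_z(q_0-2q_\theta)_+\le12\h^2(q_0,q_\theta)\le12\h^2(p_0,p_\theta)$ to the error. Using \eqref{eq:approx} and $\sqrt{d\delta_0/n}\le\delta_0+d/n$, the conditional expected error is at most
\[
C\Big(\sqrt{d/N}+\delta+\delta_0+d/n+\h^2(p_0,p_\theta)\Big).
\]
Averaging over the pilot with Lemma~\ref{lem:pilot} and Proposition~\ref{prop:base} proves the bound.

\emph{Running time.} Apart from E-steps and linear algebra, the algorithm needs $\delta$, the matrices $F(G_i)$ and $\Sigma$, and $\E_\theta[e^{-V}\phi]$. These are expectations of polynomially bounded quantities under the known law $p_\theta$. By Hoeffding's inequality, polynomially many simulations estimate all of them to any inverse polynomial accuracy, except with probability $1/P$. Since $\delta\ge1/(2P)$ and $F(G)\succeq\gamma I$, this meets the tolerances in Lemma~\ref{lem:weights}. Since $\|\Sigma^{-1}\|\le P^5$, $\|\hat g\|\le3M$ and $\|s\|\le M$, it also determines $\hat u^\top s(z)$ to within $1/P$ for all $z$. \qed

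\section{A3: Accuracy (Isolated Labels)}\label{sec:isolated}
With one label per sequence no transition is ever observed, and the parameters need not be identifiable. Efficient learning is still possible, and the guarantee does not require the model to be correct.

\begin{prop}\label{prop:isolated}
Let $(X,Y)$ have any law $p_*$, and let $q_*$ be the law of $Z=(X,T,Y_T)$. From $B$ independent copies of $Z$, an efficient algorithm finds an HMM $\hat\theta$ with
\[
\E D(q_*\|q_{\hat\theta})\le\min_{\psi\in\Theta}D(p_*\|p_\psi)+\frac{(2m+1)(d\log(B+1)+4)}{B}.
\]
\end{prop}

The algorithm looks only at the three entries that touch the label. Let $a_t^{\rm in}$ be the entry that generates $Y_t$, let $a_t^{\rm em}$ be the entry that generates $X_t$, and let $a_t^{\rm out}=a^{\rm in}_{t+1}$. Give them the weights
\[
w_t^{\rm in}=m-t+1,\qquad w_t^{\rm em}=m,\qquad w_t^{\rm out}=t .
\]
Sums over $\circ$ run over these three roles, omitting ``out'' when $t=m$. Every draw receives total weight $m$, so
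\begin{equation}\label{eq:counts}
\frac1m\sum_{t=1}^m\sum_\circ w_t^\circ\,1\{a_t^\circ=a\}=c_a(\omega).
\end{equation}

\begin{lem}\label{lem:chain}
If $D(p_*\|p_\theta)<\infty$, then
\[
\bar D(\theta):=\E_{Z\sim q_*}\sum_\circ w_T^\circ\,D\big(p_*(a_T^\circ\mid Z)\,\|\,p_\theta(a_T^\circ\mid Z)\big)\le D(p_*\|p_\theta)-D(q_*\|q_\theta).
\]
\end{lem}
\begin{proof}
Let $D_t^{\rm in}$ and $D_t^{\rm out}$ be the conditional divergences between $p_*$ and $p_\theta$ of $Y_{t-1}$ and of $Y_{t+1}$, given $(X,Y_t)$. Set $D_1^{\rm in}=D_m^{\rm out}=0$. Fix $j$, and apply the chain rule in the order $(X,Y_j),Y_{j+1},\dots,Y_m,Y_{j-1},\dots,Y_1$. Under $p_\theta$, each new label depends only on $X$ and its revealed neighbor. By convexity of $D$, dropping the other conditioning under $p_*$ can only decrease each term. Thus
\[
D(p_*\|p_\theta)\ge D\big(p_*(X,Y_j)\|p_\theta(X,Y_j)\big)+\sum_{t\le j}D_t^{\rm in}+\sum_{t\ge j}D_t^{\rm out}.
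\]
Average over $j$. The term $D^{\rm in}_t$ appears $m-t+1$ times and $D_t^{\rm out}$ appears $t$ times. The emission terms of $\bar D$ vanish, because $Z$ determines $a_T^{\rm em}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:isolated}]
Fix $\psi$ with $D(p_*\|p_\psi)<\infty$. For positive $\theta$ and $z=(x,t,y)$, define
\[
g(\psi;\theta,z)=\sum_\circ w_t^\circ\log\E_\theta\big[\psi_{a_t^\circ}/\theta_{a_t^\circ}\mid Z=z\big].
\]
Apply the Gibbs inequality $\log\E_\nu e^f\ge\E_\mu f-D(\mu\|\nu)$ to each term, with $\mu=p_*(a_t^\circ\mid z)$. By \eqref{eq:counts} and Lemma~\ref{lem:chain},
\begin{equation}\label{eq:gain}
\E_{Z\sim q_*}g(\psi;\theta,Z)\ge\E_{p_*}\log\frac{p_\psi}{p_\theta}-\bar D(\theta)\ge D(q_*\|q_\theta)-D(p_*\|p_\psi).
\end{equation}
It therefore suffices to choose each $\theta^i$ before seeing $Z_i$ so that
\begin{equation}\label{eq:regret}
\E\sum_{i=1}^Bg(\psi;\theta^i,Z_i)\le(2m+1)(d\log(B+1)+4),
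\end{equation}
and to output $\theta^i$ for a uniformly random $i$.

Let $G_i=\exp(g(\,\cdot\,;\theta^i,Z_i)/(2m+1))$. This is a product of powers of nonnegative linear forms, with exponents summing to at most one. It is therefore concave and nondecreasing, and $G_i(\lambda\psi)\ge\lambda G_i(\psi)$ for $0\le\lambda\le1$. Each linear form equals one at $\theta^i$.

Let $\upsilon$ be uniform on each row, and let $\mathcal K=(B\Theta+\upsilon)/(B+1)$. All coordinates on $\mathcal K$ are at least $1/((B+1)d)$. Let $W_i$ be the average of $\prod_{j<i}G_j$ over $\mathcal K$. Let $\bar\theta^i$ be the mean of the density on $\mathcal K$ proportional to this product.

The logarithm of that density is concave, with a polynomial Lipschitz constant, and $\mathcal K$ is a scaled product of simplices. Such a density can be sampled in polynomial time to inverse polynomial total variation error \cite{LV}. Let $\theta^i$ be the average of enough samples that $\bar\theta^i\le(1+1/B)\theta^i$ coordinatewise, except with probability $1/(B(B+1)d)$. By concavity,
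\[
W_{i+1}/W_i\le G_i(\bar\theta^i)\le\max_a\bar\theta^i_a/\theta^i_a .
\]
The right side never exceeds $(B+1)d$, so its expected logarithm is at most $2/B$. Hence $\E\log W_{B+1}\le2$.

Now let $\psi'=(B\psi+\upsilon)/(B+1)$. The subset $(B\psi'+\mathcal K)/(B+1)$ of $\mathcal K$ has relative volume at least $(B+1)^{-d}$, and its points dominate $(1+1/B)^{-2}\psi$. So $W_{B+1}\ge e^{-2}(B+1)^{-d}\prod_iG_i(\psi)$, which gives \eqref{eq:regret}.
\end{proof}

\section{A4: Computational Limits}
We use the standard assumption on learning parity with noise \cite{BFKL}.

\medskip\noindent\textbf{LPN assumption.} Let the key $\sigma\in\F_2^b$ be uniform. Consider polynomially many independent pairs $(\xi,\langle\xi,\sigma\rangle+e)$, with $\xi\in\F_2^b$ uniform and $e\sim\mathrm{Bernoulli}(1/8)$. Circuits of polynomial size distinguish these from uniform bits only with negligible advantage, meaning $b^{-\omega(1)}$.
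\medskip

In this section $m,d,B$ are bounded by a fixed polynomial in $b$, with $m,d\ge b^3$ and $b$ sufficiently large. We use independent uniform keys. A lower bound on the average over keys holds for some fixed keys.

\begin{prop}\label{prop:hardall}
Under the LPN assumption, every efficient learner has worst-case error at least $C^{-1}\min\big(1,\,md/(b^4B)\big)$.
\end{prop}
The idea is that the tag is announced only in rare encrypted bursts. A label inside a burst may reveal the key, but without the key the learner cannot find the bursts.

\begin{proof}
\emph{The model.} Let $\ell=b(b+1)$. There are $k$ types, with keys $\sigma_1,\dots,\sigma_k$. Put
\[
\epsilon=\min\big(1,\ mk/(100\ell B)\big),\qquad\zeta=\epsilon/m .
\]
A sequence has a uniform type $j$ and a uniform hidden bit $y$, both fixed throughout. Each emitted symbol consists of $j$ and one bit. The chain starts in phase $0$, where the emitted bits are uniform. From phase $0$ it starts a \emph{burst} with probability $\zeta$ at each step, passes through phases $1,\dots,\ell$, and returns to phase $0$. A burst emits $b$ blocks $(\xi,\langle\xi,\sigma_j\rangle+e+y)$, with fresh $\xi$ and $e$ as in the assumption.

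The state records $j$, $y$, the phase, the current bit, and the running inner product (zero in phase $0$). A topology that allows every key has $O(k\ell)$ entries. So we may take $k\ge d/(C\ell)$, and it suffices to prove an error of $\epsilon/10$. Note that $\ell\zeta\le\epsilon/100$, and that negligible terms are $o(\epsilon)$.

\emph{A tagger that knows the keys.} Split each window of $\ell$ consecutive bits into $b$ blocks $(\xi,o)$. Each block votes for the value $o+\langle\xi,\sigma_j\rangle$. If some window gives three quarters of its votes to one value, guess that $y$ is that value. Otherwise guess at random. Predict phase $0$ everywhere.

Condition on $y$ and the phases. The last bit of any block is either a fresh uniform bit or the end of a true burst block. Given the earlier bits, its vote is therefore wrong with probability at most $1/2$. By the Azuma--Hoeffding inequality, some window elects the wrong value with probability at most $me^{-b/8}$. A window aligned with a burst elects $y$ except with probability $e^{-b/32}$. A complete burst occurs with probability at least $1-(1-\zeta)^{m/2}\ge\epsilon/4$. Any given position lies in a burst with probability at most $\ell\zeta$. So the optimal accuracy is at least
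\begin{equation}\label{eq:bayes}
\tfrac12+\tfrac{\epsilon}{8}-\tfrac{\epsilon}{100}-o(\epsilon).
\end{equation}

\emph{An efficient learner.} Draw the type $j$ of the test sequence in advance. Call a label request a \emph{hit} if it falls in a burst of a training sequence of type $j$. Let $H$ be the event that a hit occurs. Let $Q$ count the requests to type $j$, up to and including the first hit. Since $j$ is independent of the training run, $\E Q\le B/k$.

In the \emph{ideal} experiment, all bursts of type $j$, in training and test, emit uniform bits. Given pairs $(\xi,o)$ that are either LPN samples or uniform, we can simulate the real or the ideal experiment up to the first hit. We choose the other keys, the phases and the hidden bits ourselves, and use $(\xi,o+y)$ as the burst blocks of type $j$. Labels in phase $0$ do not need $\sigma_j$. If there is no hit, we also run the tagger on the test sequence. Hence the following quantities differ negligibly between the two experiments: $\E Q$, $\Pr(H)$, and the probability that there is no hit and the test bit $y$ is predicted correctly.

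In the ideal experiment, the phases of type $j$ sequences are independent of all emitted symbols. Before the first hit, the learner knows about them only that certain positions have phase $0$. Consider a new request at $t$, and let $t'<t<t''$ be the nearest such positions in that sequence. Given phase $0$ at $t'$, each later position is in a burst with probability at most $\ell\zeta$. By the Markov property, the request is a hit with probability at most $\ell\zeta/(1-\ell\zeta)\le2\ell\zeta$. The same bound holds if there is no $t''$. So $\Pr(H)\le2\ell\zeta\,\E Q$ in the ideal experiment, and in the real one
\[
\Pr(H)\le2\ell\zeta B/k+o(\epsilon)\le1/50+o(\epsilon).
\]

In the ideal experiment the test bit is independent of everything the tagger sees. So in the real one, the probability of no hit and a correct prediction is $\frac12\Pr(H^c)+o(\epsilon)$. Given $H$, the accuracy is at most $(1+\epsilon)/2$. Indeed, with probability at least $1-\epsilon$ the test sequence has no burst, and it then carries no information about $y$. The learner's accuracy is thus at most $\frac12+\epsilon/100+o(\epsilon)$. Subtracting this from \eqref{eq:bayes} leaves at least $\epsilon/10$.
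\end{proof}

The next result shows that the complete examples in Section~\ref{sec:mixed} cannot be replaced by isolated labels.

\begin{prop}\label{prop:hardiso}
Under the LPN assumption, every efficient learner with an isolated policy has worst-case error at least $C^{-1}\min\big(1,\,b^{-1}\sqrt{md/B}\big)$.
\end{prop}
\begin{proof}
Again there are $k$ visible, equally likely types with keys $\sigma_j$. Put $\epsilon=\min\big(1/2,\sqrt{mk/(50bB)}\big)$. A sequence of type $j$ passes through three stages, and each symbol shows the current stage. It starts by \emph{waiting}, and leaves that stage with probability $1/m$ per step. It then \emph{reads} $b$ uniform bits $\xi_1,\dots,\xi_b$, emitting each. After $i$ bits the state holds $j$, $i$, $\xi_i$ and
\[
y_i=e+\sum_{i'\le i}\sigma_{j,i'}\xi_{i'}\in\F_2,\qquad e\sim\mathrm{Bernoulli}\big((1-\epsilon)/2\big).
\]
The bit $e$ is drawn once and is not stored separately. Finally the chain \emph{rests} in state $(j,y_b)$, emitting nothing about $y_b$. The topology has $O(kb)$ entries, so we may take $k\ge d/(Cb)$. The test position is resting with probability at least $1/12$. There the best prediction of $y_b$ is $\langle\xi,\sigma_j\rangle$, and any other tag costs at least $\epsilon$.

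Draw the test type $j$ in advance. Modify the training data as follows: whenever a label of type $j$ falls in the reading stage, replace its $y_i$ by a uniform bit. The policy ignores the data, so the expected number of such labels is at most $Bb/(mk)$. Each is the only label of its sequence, and $e$ is independent of $X$. So each replacement contributes at most $\epsilon^2$ to the KL divergence between the two experiments, keys included. The total is at most $1/50$, and the total variation distance is at most $1/10$.

The modified experiment can be simulated from LPN samples for $\sigma_j$, using one sample per sequence of type $j$. Only $\xi$ and $y_b$ are needed, and extra independent noise raises the noise rate from $1/8$ to $(1-\epsilon)/2$. With uniform samples in their place, the test value of $y_b$ is unpredictable. So in the modified experiment, at a resting test position, the tagger predicts $y_b$ with probability negligibly close to $1/2$.

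This probability equals $\frac12+\epsilon(\pi-\frac12)$, where $\pi$ is the probability that the tagger predicts $\langle\xi,\sigma_j\rangle$. Hence $\pi\le\frac12+o(1)$ in the modified experiment, and $\pi\le0.6+o(1)$ in the real one. The error is at least $\epsilon/40$.
\end{proof}

\section{A5: Tradeoff}
\begin{thm}\label{thm:main}
Let $d\ge6$ and $B\ge3m$. An efficient learner that labels $2\lfloor B/3m\rfloor$ complete sequences, and one uniform position in each of $\lfloor B/3\rfloor$ others, satisfies
\begin{equation}\label{eq:main}
\E\,\err\le C\left(\sqrt{\frac dB}+\frac{md\log^3(mdB)}{B}\right)
\end{equation}
for every HMM. Moreover, each entry of the table in Section~1, truncated at $1$, is the optimal worst-case error in the following sense.
\begin{enumerate}
\item Every entry is attained up to a factor $C\log^3(mdB)$.
\item The first row and the first column cannot be improved by more than an absolute constant factor.
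\item Under the LPN assumption, the other two entries cannot be improved by a factor $(md)^\eta$, for any fixed $\eta>0$, when $m,d,B$ tend to infinity and are polynomially related.
\end{enumerate}
\end{thm}
\begin{proof}
Proposition~\ref{prop:mixed} and \eqref{eq:plugin} give \eqref{eq:main}. The other upper bounds follow from \eqref{eq:plugin} with Proposition~\ref{prop:base}, or with Proposition~\ref{prop:isolated} and Pinsker's inequality. Part 2 is Proposition~\ref{prop:info}. For part 3 we may assume that $\eta$ is small. Apply Propositions~\ref{prop:hardall} and~\ref{prop:hardiso} with $b=\lfloor(md)^{\eta/5}\rfloor$, together with Proposition~\ref{prop:info}.
\end{proof}

Ignoring logarithms, the prescription for error $\epsilon$ is to label $d/\epsilon$ sequences completely and one token in each of $d/\epsilon^2$ others. When $\epsilon\ll1/m$, the complete sequences take a vanishing share of the budget. Yet an efficient learner restricted to isolated labels needs about $m$ times as many labels.

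Proposition~\ref{prop:mixed} covers other annotations and prices. Suppose that in a tractable model a complete example costs $\alpha$ and a partial one costs $\beta$. Then the law of the partial observation can be learned efficiently to error $\epsilon$ at cost
\[
\tilde O(\alpha d/\epsilon)+O(\beta d/\epsilon^2).
\]
The leading term in $\epsilon$ is paid entirely at the lower price.

These rates describe the worst case. The hard instances have sparse topologies and long memory, and a particular model may be much easier. For a fixed regular model and a large enough sample, the variance formulas of \cite{DBL} are the finer tool. Proposition~\ref{prop:mixed} also assumes that the model is correct, and its output is a reweighted model, which need not belong to the family.

\section{A6: Practical Algorithms}
Our algorithms rely on simulation, and we have not tried to make their polynomial running times small. Lemma~\ref{lem:chain} does suggest a simple variant of Baum--Welch for isolated labels. In the E-step, collect expected counts only for the entries that touch the label:
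\[
c_a^+=\E_{Z\sim q_0}\sum_\circ w_T^\circ\,p_\theta(a_T^\circ=a\mid Z).
\]
In the M-step set $\theta_a^+=c_a^+/c_r^+$, leaving rows with $c^+_r=0$ unchanged. On a sample, an iteration costs one forward-backward pass per sequence. The following guarantee is for the population version.

\begin{prop}\label{prop:em}
If $D(p_0\|p_\theta)<\infty$, then
\[
D(p_0\|p_{\theta^+})\le D(p_0\|p_\theta)-D(q_0\|q_\theta).
\]
Hence $D(q_0\|q_{\theta^i})\to0$ along the iterates, from every positive starting point. From uniform rows, $\sum_iD(q_0\|q_{\theta^i})\le2m\log d$.
\end{prop}
\begin{proof}
Let $c^0=\E_0c$. By \eqref{eq:counts}, $c^0$ is given by the formula for $c^+$ with $p_0$ in place of $p_\theta$. The log-sum inequality gives
\[
\bar D(\theta)\ge\sum_ac_a^0\log\frac{c_a^0}{c_a^+}=\sum_ac^0_a\log\frac{\theta_a^0}{\theta_a^+}+\sum_rc_r^0\log\frac{c_r^0}{c_r^+}.
\]
The first sum on the right is $D(p_0\|p_{\theta^+})$. The second is nonnegative, because $c^0$ and $c^+$ both have total mass $2m$. Lemma~\ref{lem:chain} now gives the inequality. Sum it over the iterations, and note that $D(p_0\|p_\upsilon)\le2m\log d$.
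\end{proof}

\end{document}
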